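# Deterministic FedMIX-P Muon: Tight Round Complexity and a Phase Transition at Mixing Weight One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

FedMIX-P gives weight $\lambda$ to a client's own preconditioner and weight $1-\lambda$ to a shared one. For linear preconditioners, its bias bound is proportional to $\lambda^2$. Its Muon variant, which mixes two orthogonalized momenta, was left without an analysis. We determine the worst-case round complexity of this variant with exact gradients, exact polar factors and full participation.

Let the objectives be $L$-smooth in the spectral norm, with initial gap $\Delta$ and nuclear-norm heterogeneity $\zeta$. With $K$ local steps, the best constant momentum and the best predetermined nonincreasing stepsizes, reaching a sufficiently small nuclear gradient norm $\epsilon$ takes
$$
\Theta\!\left(\frac{L\Delta\zeta}{\epsilon^3}\cdot\frac1{1+(1-2\lambda)_+^2\min\{K,\zeta/\epsilon\}}\right)
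$$
rounds. The worst case ranges over all client counts and matrix sizes, and the constants are universal. Thus every fixed $\lambda<1/2$ gives a speedup linear in $K$, down to order $\epsilon^{-2}$ rounds. For $\lambda\ge1/2$, no number of local steps saves more than a constant factor. The default weight of FedMIX-P, $\lambda=1/2$, lies on the slow side.

## 1 Introduction

Federated methods take several local steps in order to communicate less often. An adaptive local optimizer can undo this benefit, because its state moves toward the client's own data during the round. FedMIX-P (Liu, 2026) responds by blending the local transformation with a shared one at each step. For bounded linear positive-definite preconditioners, Liu proves a stationarity bound with a residual proportional to $\lambda^2$, and removes the residual by letting $\lambda$ vanish with the horizon.

The largest empirical gains in that paper are for Muon, which the theory does not cover. The analysis of nonlinear, momentum-based updates is stated there as an open problem. We ask how much weight Muon's local branch can receive before local steps stop saving communication.

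To see why the answer differs from the linear case, freeze the client gradients at $G+D_i$, where $\sum_iD_i=0$. Suppose that the server momentum equals $G$, and let $\mu$ be the momentum parameter. At the $k$th local step, client $i$ moves against
$$
(1-\lambda)\,\mathcal O\big(G+(1-\mu)D_i\big)+\lambda\,\mathcal O\big(G+(1-\mu^k)D_i\big), \tag{1}
$$
where $\mathcal O$ is the polar factor. The second input accumulates the client offset and can end up pointing the wrong way. Both polar factors have spectral norm at most one, so the branches act like votes with weights $1-\lambda$ and $\lambda$. When they disagree, the shared branch wins by the margin $1-2\lambda$.

We show that this margin determines the round complexity. All results assume exact gradients and full participation, and the tight rate concerns exact polar factors. The paper makes three contributions.

- **A lower bound for every mixing weight.** For every constant momentum and every predetermined nonincreasing stepsize schedule, we construct smooth nonconvex objectives that require the number of rounds in the abstract. The bound also holds for predetermined mixing schedules with $\lambda_r\ge\lambda$. The clients differ only by linear terms.

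- **A matching guarantee.** Constant hyperparameters attain the bound simultaneously in $L,\Delta,\zeta,\epsilon,K$ and $\lambda$. The mixing weight need not vanish, provided the momentum is tuned to the accuracy.

- **A sharp transition.** The worst-case speedup from $K\le\zeta/\epsilon$ local steps is $\Theta(1+(1-2\lambda)_+^2K)$. It stays bounded at $\lambda=1/2$ and in a window of width $K^{-1/2}$ below it.

## 2 Related Work

**Bias from local transformations.** Wang et al. (2021) show that client adaptivity can leave a bias that small stepsizes do not remove. Takezawa et al. (2025) prove that Muon with unsynchronized client momenta can stall. They repair it with control variates, which gives $O(\epsilon^{-2})$ rounds for exact gradients. Liu (2026) gives a nonstationary fixed point for linear mixing. Examples of nonconvergence do not settle our question, since the method studied here converges for every $\lambda$ once it is tuned.

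**Muon with shared state.** Zhang and Gao (2025) average both models and momenta, and prove an $O(\epsilon^{-3})$ round bound with stochastic gradients. Up to indexing and initialization, their method is the endpoint $\lambda=1$, so the exponent in the slow branch of our upper bound is theirs. The endpoint $\lambda=0$ uses a frozen server momentum, as MimeLite does (Karimireddy et al., 2020). Liu et al. (2025) mix the local direction with the previous global update, which is a different rule. We know of no earlier upper or lower bound for the rule (1) at intermediate weights.

**Proof techniques.** Drori and Shamir (2020) obtain algorithm-specific lower bounds by prescribing a trajectory and fitting a smooth function to it. Zhang and Lin (2026) use this approach for row-normalized Muon. Skewed gradients are a standard obstruction to sign methods (Karimireddy et al., 2019). Our upper bound adapts the momentum Lyapunov functions of Chen et al. (2024, 2025). The new ingredients are an energy that includes both branches, and a feedback construction that keeps the branches in opposition.

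## 3 The Algorithm

### 3.1 Problem Setup

There are $N$ clients with objectives $f_i$ on a space of real matrices, and $f=N^{-1}\sum_if_i$. For a compact singular value decomposition $Z=U\Sigma V^\top$, put $\mathcal O(Z)=UV^\top$, with $\mathcal O(0)=0$. Then $\|\mathcal O(Z)\|_{\rm op}\le1$ and $\langle Z,\mathcal O(Z)\rangle=\|Z\|_*$.

### 3.2 Federated Mixing of Orthogonalized Momenta

Fix $\mu\in[0,1)$, write $\alpha=1-\mu$, and set $M^0=0$. In round $r$, every client starts from $(X_i^{r,0},M_i^{r,0})=(X^r,M^r)$. For $k=0,\dots,K-1$ it computes
$$
\begin{aligned}
Z_i^{r,k}&=\mu M^r+\alpha\nabla f_i(X_i^{r,k}),\\
M_i^{r,k+1}&=\mu M_i^{r,k}+\alpha\nabla f_i(X_i^{r,k}),\\
X_i^{r,k+1}&=X_i^{r,k}-\eta_r\big[(1-\lambda_r)\mathcal O(Z_i^{r,k})+\lambda_r\mathcal O(M_i^{r,k+1})\big].
\end{aligned} \tag{2}
$$
The server averages the terminal pairs to obtain $(X^{r+1},M^{r+1})$.

This is the Muon rule in the appendix of Liu (2026), for one matrix block, with model averaging and no weight decay. We replace Newton–Schulz by its limit $\mathcal O$ and absorb the block scale into $\eta_r$.

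## 4 Cancellation Between the Shared and Local Branches

This section outlines the lower bound. The proofs are in Appendix A.

**Opposing votes.** In a group of $N$ diagonal entries, each client has a large positive offset on one entry and a small negative offset on the rest. For a range of small positive server momenta, the shared branch votes $+1$ everywhere, while the local branch soon votes $-1$ on all but one entry. The group mean then moves at speed $1-2\lambda+2\lambda/N$.

**A large gradient with small momentum.** A constant gradient would push the momentum out of this range. We therefore rotate the gradient among four coordinates. A common pulse, switched on by feedback, keeps the four momenta on the same side of each sign threshold whenever a gradient coordinate is negative.

**Paying for long steps.** A larger stepsize could make up for a small speed. To prevent this, the clients fan out in one extra coordinate, so that the local paths of different rounds are separated. Smoothness then lets the objective rise by order $L(K\eta_r)^2$ between rounds without changing any observed gradient.

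## 5 Theoretical Analysis

**Assumption 5.1 (Smoothness and initial gap).** For all $i,X,Y$,
$$\|\nabla f_i(X)-\nabla f_i(Y)\|_*\le L\|X-Y\|_{\rm op},$$
and $f(X^0)-\inf f\le\Delta$.

**Assumption 5.2 (Heterogeneity).** For every $X$,
$$\frac1N\sum_i\|\nabla f_i(X)-\nabla f(X)\|_*^2\le\zeta^2.$$

**Notation.** Put $u_r=K\eta_r$, $a_k=1-\mu^k$ and $A=a_K$. For $\mu>0$, put $b_k=a_k/(1-a_k)$. Define
$$
\mathcal G_R=\frac1R\sum_{r<R}\|\nabla f(X^r)\|_*,\qquad
\theta(\kappa)=\frac\epsilon\zeta+\kappa^2\min\Big\{1,\frac{K\epsilon}\zeta\Big\}.
$$
A *tuning* consists of $\mu\in[0,1)$, stepsizes $\eta_0\ge\dots\ge\eta_{R-1}>0$ and weights $\lambda_r\in[0,1]$. Let $R^\star(\lambda,K)$ be the least $R$ for which some tuning with all $\lambda_r\ge\lambda$ guarantees
$$\min_{r<R}\|\nabla f(X^r)\|_*\le\epsilon$$
on every instance satisfying the two assumptions, for all client counts and matrix sizes.

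**Theorem 5.3 (Convergence bound).** Under Assumptions 5.1–5.2, run (2) with constant $\eta$ and $\lambda$, and let $u=K\eta$. Suppose that $1/R\le A\le1/2$. Let $(\rho,b)$ be either $(1,b_K)$ or $(1-2\lambda,b_1)$, and suppose that $b\le\rho/4$. Then
$$
\mathcal G_R\le\frac1\rho\Big(\frac{4\Delta}{uR}+18Lu+8b\zeta\Big)+\frac{6\sqrt{L\Delta}}{AR}+\frac{8Lu}A. \tag{3}
$$

**Theorem 5.4 (Lower bound).** Let $N\ge4$ be even, $\kappa\in(0,1]$ and $0<\epsilon\le\zeta/80$. Fix $K$, $R$ and a tuning such that $1-2\lambda_r(1-1/N)\le\kappa$ for all $r$. If
$$
L\Delta\ge10^7\epsilon^2\big(1+R\,\theta(\kappa)\big),
$$
then there is an $N$-client instance on square matrices of order $8N+2$ that satisfies Assumptions 5.1–5.2 and has $\|\nabla f(X^r)\|_*>\epsilon$ for every $r<R$. Its client objectives differ only by linear terms.

**Theorem 5.5 (Tight round complexity).** For all $\lambda\in[0,1]$, $K\ge1$ and $0<\epsilon\le10^{-4}\min\{\zeta,\sqrt{L\Delta}\}$,
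$$
\boxed{\;R^\star(\lambda,K)\asymp\frac{L\Delta\zeta}{\epsilon^3}\cdot\frac1{1+(1-2\lambda)_+^2\min\{K,\zeta/\epsilon\}}\;} \tag{4}
$$
with universal constants. The upper bound is attained with a constant stepsize and $\lambda_r\equiv\lambda$.

**Interpretation.** Equation (4) has three regimes.

| Regime | Order of $R^\star$ |
|---|---|
| $(1-2\lambda)_+^2\min\{K,\zeta/\epsilon\}\le1$, which includes all $\lambda\ge1/2$ | $L\Delta\zeta/\epsilon^3$ |
| otherwise, with $K\le\zeta/\epsilon$ | $L\Delta\zeta/\big((1-2\lambda)^2K\epsilon^3\big)$ |
| otherwise, with $K>\zeta/\epsilon$ | $L\Delta/\big((1-2\lambda)^2\epsilon^2\big)$ |

**Role of the mixing schedule.** The constant weight $1/4$ is within a universal factor of the best mixing schedule, because $R^\star(1/4,K)\asymp R^\star(0,K)$. Sending $\lambda_r$ to zero is therefore unnecessary. It is also insufficient: with fixed momentum, Proposition A.7 gives a nonstationary run for every mixing schedule.

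**Scope.** For $\lambda\le1/2$, our proof of (4) uses order $\sqrt{\zeta/\epsilon}$ clients. For fixed $\lambda>1/2$, Theorem 5.4 applies with $\kappa=\epsilon/\zeta$ and any fixed even $N\ge\max\{4,2\lambda/(2\lambda-1)\}$. The matrix size is then fixed too. By equivalence of norms, the $\epsilon^{-3}$ lower bound in that case also holds under the Euclidean smoothness, heterogeneity and stationarity measures of Liu (2026), with a constant depending on $\lambda$.

These are worst-case statements, and they do not conflict with that paper's experiments.

## 6 Conclusion

In the deterministic, full-participation setting with exact polar factors, the effect of mixing on Muon is governed by $(1-2\lambda)_+^2$. Under the tunings considered here, local steps give an unbounded worst-case saving in rounds exactly when the shared branch has a strict majority. We have not determined the complexity with client sampling, gradient noise, a fixed Newton–Schulz depth, or stepsizes that increase or adapt to the observed gradients.

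## References

- D. Azagra, E. Le Gruyer and C. Mudarra (2018). Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.* 274.
- L. Chen, B. Liu, K. Liang and Q. Liu (2024). Lion secretly solves constrained optimization: as Lyapunov predicts. *ICLR*.
- L. Chen, J. Li and Q. Liu (2025). Muon optimizes under spectral norm constraints. arXiv:2506.15054.
- Y. Drori and O. Shamir (2020). The complexity of finding stationary points with stochastic gradient descent. *ICML*.
- S. P. Karimireddy, Q. Rebjock, S. U. Stich and M. Jaggi (2019). Error feedback fixes SignSGD and other gradient compression schemes. *ICML*.
- S. P. Karimireddy et al. (2020). Mime: mimicking centralized stochastic algorithms in federated learning. arXiv:2008.03606.
- J. Liu (2026). FedMIX-P: mixing local and global preconditioners for federated vision and language model training. arXiv:2610.01515.
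- J. Liu et al. (2025). FedMuon: accelerating federated learning with matrix orthogonalization. arXiv:2510.27403.
- Y. Takezawa, A. Koloskova, X. Jiang and S. U. Stich (2025). FedMuon: federated learning with bias-corrected LMO-based optimization. arXiv:2509.26337.
- J. Wang, Z. Xu, Z. Garrett, Z. Charles, L. Liu and G. Joshi (2021). Local adaptivity in federated learning: convergence and consistency. arXiv:2106.02305.
- J. Zhang and T. Lin (2026). The row normalization puzzle in Muon. arXiv:2609.39114.
- X. Zhang and H. Gao (2025). On provable benefits of Muon in federated learning. arXiv:2510.03866.

## Appendix A. Round Complexity of FedMIX-P Muon

**Conventions.** An unmarked $\|\cdot\|$ is the nuclear norm. Vector norms are written $|\cdot|$ (Euclidean), $|\cdot|_1$ and $|\cdot|_\infty$. Bernoulli's inequality gives
$$
\frac{k\alpha}{1+k\alpha}\le a_k\le k\alpha. \tag{5}
$$

### The upper bound

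Work under the hypotheses of Theorem 5.3, and put $B=b_K\in[A,1]$. Write $G^r=\nabla f(X^r)$ and $X^{r+1}=X^r-ud^r$. Then $\|d^r\|_{\rm op}\le1$ and $\|X_i^{r,k}-X^r\|_{\rm op}\le u$. With $\psi(M,C)=\|M+C\|-\|C\|$, define
$$
\Psi(M,X)=\frac1{NK}\sum_{i=1}^N\sum_{k=1}^K\Big[(1-\lambda)\psi\big(M,b_1\nabla f_i(X)\big)+\lambda\psi\big(M,b_k\nabla f_i(X)\big)\Big].
$$

**Lemma A.1 (Mixed energy).** For all $M,X,Y$:

(a) $\Psi(0,X)=0$ and $|\Psi(M,X)-\Psi(M,Y)|\le2BL\|X-Y\|_{\rm op}$.

(b) $\Psi(M,X)\ge\rho\|M\|-2b(\|\nabla f(X)\|+\zeta)$.

(c) $\langle M^r-M,d^r\rangle\ge\Psi(M^r,X^r)-\Psi(M,X^r)-2BLu$.

*Proof.* Part (a) holds because $\psi$ is 2-Lipschitz in $C$.

For (b), note that $N^{-1}\sum_i\|\nabla f_i\|\le\|\nabla f\|+\zeta$. For the pair $(1,b_K)$, apply $\psi\ge\|M\|-2\|C\|$ to every term. For the pair $(1-2\lambda,b_1)$, apply it to the shared terms, and use $\psi\ge-\|M\|$ for the local terms.

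For (c), each polar input of client $i$ is a positive multiple of $M^r+b_j\widetilde G$. Here $j=1$ for the shared branch and $j=k+1$ for the local branch. The matrix $\widetilde G$ is a convex combination of that client's gradients in round $r$, so $\|\widetilde G-\nabla f_i(X^r)\|\le Lu$. With $C=b_j\nabla f_i(X^r)$,
$$
\langle M^r-M,\mathcal O(M^r+b_j\widetilde G)\rangle\ge\|M^r+b_j\widetilde G\|-\|M+b_j\widetilde G\|\ge\psi(M^r,C)-\psi(M,C)-2BLu.
$$
Average this with the weights that define $d^r$. ∎

**Proof of Theorem 5.3.** Put $\Psi_r=\Psi(M^r,X^r)$, so that $\Psi_0=0$. For $r\ge1$, server averaging gives $M^r=(1-A)M^{r-1}+A\bar G^{r-1}$, where $\|\bar G^{r-1}-G^{r-1}\|\le Lu$. Thus
$$
\bar G^{r-1}=M^r+(M^r-M^{r-1})/B,\qquad\|\bar G^{r-1}-G^r\|\le2Lu.
$$
Apply Lemma A.1(c) at $M=0$ and at $M=M^{r-1}$, and then apply (a). This gives
$$
\langle G^r,d^r\rangle\ge\Psi_r+(\Psi_r-\Psi_{r-1})/B-8Lu.
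$$
By smoothness,
$$
f(X^{r+1})\le f(X^r)-u\Psi_r-\frac uB(\Psi_r-\Psi_{r-1})+9Lu^2.
$$
Assumption 5.1 implies $\|G^0\|\le\sqrt{2L\Delta}$, so $f(X^1)\le f(X^0)+\Delta+Lu^2$. Summing over $r$,
$$
\frac1R\sum_{r<R}\Psi_r+\frac{\Psi_{R-1}}{BR}\le\frac{2\Delta}{uR}+9Lu. \tag{6}
$$

The momentum recursion also gives $\|G^r-M^r\|\le(1-A)\|G^{r-1}-M^{r-1}\|+2Lu$. Hence
$$
\|G^r-M^r\|\le E_r:=(1-A)^r\sqrt{2L\Delta}+2Lu/A.
$$
The mean $\bar E$ of $E_0,\dots,E_{R-1}$ satisfies $E_{R-1}\le\bar E\le\sqrt{2L\Delta}/(AR)+2Lu/A$.

Lemma A.1(b) and $b\le\rho/4$ give $\Psi_r\ge\frac\rho2\|G^r\|-\rho E_r-2b\zeta$. Since $BR\ge1$, the left side of (6) is at least $\frac\rho2\mathcal G_R-2\rho\bar E-4b\zeta$. Rearranging proves (3). ∎

**Corollary A.2 (Tuning).** If $\epsilon\le\min\{\zeta,\sqrt{L\Delta}\}$, then constant hyperparameters give $\mathcal G_R\le\epsilon$ for some
$$R=O\!\left(\frac{L\Delta}{\epsilon^2\,\theta((1-2\lambda)_+)}\right).$$

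*Proof.* Suppose that $A\le1/2$ and $b\le\rho\epsilon/(40\zeta)$. Choose
$$
u=\frac{\epsilon\min\{\rho,A\}}{90L},\qquad R=\Big\lceil\frac{1800L\Delta}{\epsilon^2\rho\min\{\rho,A\}}\Big\rceil.
$$
Then $AR\ge1$, and each of the five terms in (3) is at most $\epsilon/5$.

For the pair $(1,b_K)$, take $A=\epsilon/(80\zeta)$. For the pair $(1-2\lambda,b_1)$ with $\lambda<1/2$, take $\alpha=\min\{\rho\epsilon/(80\zeta),1/(2K)\}$. Both choices meet the two conditions. In the second case, (5) gives
$$\rho\min\{\rho,A\}\ge\frac{\rho^2}{160}\min\{1,K\epsilon/\zeta\}.$$
Use the better of the available choices. ∎

### The lower bound

We first record a standard extension fact. The formula in its proof is that of Azagra et al. (2018).

**Lemma A.3 (Interpolation).** Suppose that finitely many Euclidean points $P_i$, vectors $\gamma_i$ and values $F_i$ satisfy, for all $i,j$,
$$
|\gamma_i-\gamma_j|\le C|P_i-P_j|,\qquad|F_i-F_j-\langle\gamma_j,P_i-P_j\rangle|\le C|P_i-P_j|^2. \tag{7}
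$$
Put $\ell=8C$. Then some function $F$ with $\ell$-Lipschitz gradient satisfies $F(P_i)=F_i$, $\nabla F(P_i)=\gamma_i$ and $\inf F\ge\min_i\big(F_i-|\gamma_i|^2/(2\ell)\big)$.

*Proof.* Let $Q_i^\pm(x)=F_i+\langle\gamma_i,x-P_i\rangle\pm\frac\ell2|x-P_i|^2$. By (7),
$$
Q_i^+(x)-Q_j^-(x)\ge(\ell/4-2C)(|x-P_i|+|x-P_j|)^2=0.
$$
Let $\widehat\Phi$ be the convex envelope of $\Phi=\min_iQ_i^++\frac\ell2|x|^2$, and set $F=\widehat\Phi-\frac\ell2|x|^2$.

Each $Q_j^-+\frac\ell2|x|^2$ is an affine minorant of $\Phi$. Hence $Q_j^-\le F\le Q_j^+$, so $F$ interpolates the data. The convex minorant $\min_i\inf Q_i^++\frac\ell2|x|^2$ gives the bound on $\inf F$.

Since $\Phi-\ell|x|^2$ is concave, $\Phi(x+e)+\Phi(x-e)-2\Phi(x)\le2\ell|e|^2$. Translating all points of a convex combination by $\pm e$ shows that $\widehat\Phi$ obeys the same bound. Therefore both $\frac\ell2|x|^2\pm F$ are convex, which means that $F$ has an $\ell$-Lipschitz gradient. ∎

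**Scaling.** Fix the parameters of Theorem 5.4 and any $h\in[\zeta/(20\epsilon),\zeta/(17\epsilon)]$. Then $h\ge4$. Put
$$
W=\min\{4\kappa^2,\,400\kappa^2K/h\}+400/h\le8000\,\theta(\kappa).
$$
For arbitrary nonincreasing stepsizes, we will build an instance with smoothness $960$, heterogeneity at most $17h$, gap at most $5+RW$, and $\|\nabla f(X^r)\|>1$ for $r<R$.

This suffices. Let $\nu=L/(960\epsilon)$, build the instance for the stepsizes $\nu\eta_r$, and pass to $(\epsilon/\nu)f_i(\nu X)$ with initial point $X^0/\nu$. Since $\mathcal O$ is invariant under positive scaling, the run is rescaled by $1/\nu$ and its gradients by $\epsilon$. The new instance has smoothness $L$, heterogeneity at most $\zeta$, and gap at most $960\epsilon^2(5+RW)/L\le\Delta$.

**Client objectives.** Put $q=1-2/N\ge1/2$ and
$$
p_1=\frac\kappa{\kappa+q}\le2\kappa,\qquad p_0=1-p_1,\qquad h_0=h,\qquad h_1=h/p_1.
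$$
Note that $p_0\kappa=p_1q$. Call the first two diagonal entries of $X$ $\tau$ and $w$. Index the others by $(j,\iota,l)\in\{1,\dots,4\}\times\{0,1\}\times\{1,\dots,N\}$. Define
$$
y_j=\sum_{\iota,l}\frac{p_\iota}NX_{(j,\iota,l)},\qquad\pi(X)=(\tau,w,y)\in\mathbb R^6.
$$
Let $D_i$ be diagonal, with entry $0$ at $\tau$, entry $(-1)^ih$ at $w$, and entry $\frac{p_\iota h_\iota}N(N\mathbf 1_{l=i}-1)$ at $(j,\iota,l)$. For a function $F$ to be chosen, set
$$
f_i(X)=F(\pi(X))+\langle D_i,X\rangle.
$$
We have $\sum_iD_i=0$ and $\|D_i\|\le17h$, which gives the heterogeneity bound. Also $|\pi(X)|_\infty\le\|X\|_{\rm op}$, and the adjoint satisfies $\|\pi^*\gamma\|=|\gamma|_1$. Thus $\|\nabla f\|=|\nabla F|_1$, and an $\ell$-Lipschitz $\nabla F$ gives smoothness $6\ell$.

**Prescribed trajectory.** Write $t=rK+k$ with $0\le k<K$. Given $c_t>0$ and $g_t\in\mathbb R^4$, define
$$
m_0=0,\qquad m_{t+1}=\mu m_t+\alpha g_t,\qquad z_t=\mu m_{rK}+\alpha g_t.
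$$
For $H>0$, let
$$
S(x,H)=\tfrac1N\operatorname{sgn}\big(x+(N-1)H\big)+\tfrac{N-1}N\operatorname{sgn}(x-H).
$$
This lies in $[-1,1]$. It equals $-q$ if $|x|<H$, and it equals $1$ if $x>H$. Define
$$
v_{t,j}=\sum_\iota p_\iota\big[(1-\lambda_r)S(z_{t,j},\alpha h_\iota)+\lambda_rS(m_{t+1,j},a_{k+1}h_\iota)\big]. \tag{8}
$$
Finally, put $y_0=0$ and
$$
\tau_{t+1}=\tau_t+\eta_r,\qquad y_{t+1}=y_t-\eta_rv_t,\qquad P_t^\pm=(\tau_t,\pm k\eta_r,y_t).
$$

**Lemma A.4 (Realization).** Suppose that $\pi(X^0)=P_0^\pm$ and that $\nabla F(P_t^\pm)=\gamma_t:=(-c_t,0,g_t)$ for all $t<RK$. Then, for all such $t$, $\pi(X_i^{r,k})$ equals $P_t^+$ for odd $i$ and $P_t^-$ for even $i$.

*Proof.* We use induction over the steps, with an additional hypothesis on the server momentum: $M^r$ is diagonal, its $\tau$-entry is nonpositive, its $w$-entry is zero, and its entry at $(j,\iota,l)$ is $p_\iota m_{rK,j}/N$.

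Both polar inputs at step $k$ are then diagonal, so $\mathcal O$ takes entrywise signs. Their $\tau$-entries are negative, and their $w$-entries have sign $(-1)^i$. Their remaining entries are, respectively,
$$
\tfrac{p_\iota}N\big(z_{t,j}+\alpha h_\iota(N\mathbf 1_{l=i}-1)\big),\qquad
\tfrac{p_\iota}N\big(m_{t+1,j}+a_{k+1}h_\iota(N\mathbf 1_{l=i}-1)\big).
$$
Averaging the signs over $l$ gives (8) for every client. At the end of the round, server averaging cancels the $w$-displacements and the terms $AD_i$ in the momenta. This restores the hypothesis. ∎

The function $\tau-|w|$ is $\sqrt2$-Lipschitz and equals $\tau_{rK}$ at every prescribed point of round $r$. So two points from rounds $r'<r$ at distance $\xi$ satisfy
$$
u_{r'}+\dots+u_{r-1}\le\sqrt2\,\xi. \tag{9}
$$

**Prescribed gradients.** Call round $r$ *long* if $u_r\ge1$, and *short* otherwise. Extend the schedule beyond the horizon by the constant stepsize $\min\{\eta_{R-1},1/(2K)\}$. The long rounds come first. Let $r_0$ be the first short round, put $t_0=r_0K$, and choose $\tau_0$ so that $\tau_{t_0}=0$.

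In long rounds, set $c_t=2e^{-k\eta_r}$ and $g_t=0$. In particular, $m_{t_0}=0$.

In short rounds, set $c_t=1/R$ and
$$
g_t=\delta(\tau_t)\mathbf 1+\omega_t,\qquad\omega_t=\frac{\phi(\tau_{t+1})-\phi(\tau_t)}{\eta_r},\qquad\phi=(\sin,-\sin,\cos,-\cos).
$$
It remains to define the pulse $\delta$. For $\tau\in[\tau_t,\tau_{t+1})$ in a short round $r$, let $\beta(\tau)=\alpha/\eta_r>\alpha$. Define the target level
$$
\Lambda(\tau)=\begin{cases}0,&10\beta(\tau)<\alpha h_0,\\20\beta(\tau),&\alpha h_0\le10\beta(\tau)\text{ and }30\beta(\tau)<\alpha h_1,\\40\beta(\tau),&\text{otherwise.}\end{cases}
$$
Both $\beta$ and $\Lambda$ are nondecreasing on $[0,\infty)$. Inspecting the three cases shows that
$$
S(\cdot,\alpha h_0)\text{ and }S(\cdot,\alpha h_1)\text{ are constant on }\{x:|x-\Lambda(\tau)|<10\beta(\tau)\}. \tag{10}
$$

Let $s(\tau)=0$ for $\tau\le0$. For $t\ge t_0$, let $s(\tau_{t+1})=\mu s(\tau_t)+\alpha\delta(\tau_t)$, and interpolate linearly between these points. At integers $n\ge0$, set
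$$
\delta(n)=\begin{cases}1,&s(n-1)<\Lambda(n+1),\\0,&\text{otherwise,}\end{cases}
$$
and interpolate $\delta$ linearly between integers. This recursion is well defined, because $s(n-1)$ depends only on $\delta(0),\dots,\delta(n-1)$. Both $s$ and $\delta$ take values in $[0,1]$. The slope of $s$ on step $t$ is $\beta(\tau_t)(\delta(\tau_t)-s(\tau_t))$.

The entries of $\omega_t$ lie in $[-1,1]$ and come in opposite pairs. Also $|\omega_t|=2\sqrt2\sin(\eta_r/2)/\eta_r\in(1,\sqrt2]$. Hence, in short rounds,
$$
g_t,m_t\in[-1,2]^4,\qquad\langle g_t,\mathbf 1\rangle=4\delta(\tau_t),\qquad|g_t|_1\le4,\qquad1<|g_t|\le\sqrt6. \tag{11}
$$
For steps $t'<t$ in short rounds $r'\le r$, we also have
$$
|g_t-g_{t'}|_\infty\le2(\tau_t-\tau_{t'}). \tag{12}
$$
Indeed, $\delta$ is 1-Lipschitz and $\omega_t=\int_0^1\phi'(\tau_t+x\eta_r)\,dx$. Since $\eta_r\le\eta_{r'}\le\tau_t-\tau_{t'}$, the arguments of $\phi'$ in the two integrals differ by at most $\tau_t-\tau_{t'}$.

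**Lemma A.5 (Momentum control).** At every step $t$ of a short round:

(a) $|m_{t+1}|_\infty$ and $|z_t|_\infty$ are less than $50\beta(\tau_t)$.

(b) If $\delta(\tau_t)<1$, then for each $\iota$ the value $S(z_{t,j},\alpha h_\iota)$ does not depend on $j$.

*Proof.* Unrolling the momentum gives
$$
m_t-s(\tau_t)\mathbf 1=\sum_{t_0\le t'<t}\mu^{t-1-t'}\beta(\tau_{t'})\big(\phi(\tau_{t'+1})-\phi(\tau_{t'})\big).
$$
The weights are nonnegative and nondecreasing in $t'$. Summation by parts therefore yields
$$
|m_t-s(\tau_t)\mathbf 1|_\infty\le2\beta(\tau_t). \tag{13}
$$

We next claim that, for $\tau\ge0$,
$$
s(\tau)\le\Lambda(\tau)+5\beta(\tau). \tag{14}
$$
Let $n$ be the largest integer in $[0,\tau-1]$ with $\delta(n)=1$. If there is none, then $s(\tau-2)=0$ and $s(\tau)\le2\beta(\tau)$. Otherwise $s(n-1)<\Lambda(n+1)\le\Lambda(\tau)$, and $\delta$ vanishes on $[n+1,\tau-2]$. Steps have length less than one, so $s$ does not increase on $[n+2,\tau-2]$. The rest of $[n-1,\tau]$ has length at most five, and the slope there is at most $\beta(\tau)$. This proves (14).

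Together, (13) and (14) give $|m_t|_\infty\le47\beta(\tau_t)$. Since $|\alpha g_t|_\infty<2\beta(\tau_t)$, part (a) follows.

For (b), choose an integer $n\ge0$ with $|\tau_t-n|<1$ and $\delta(n)=0$. Abbreviate $\beta=\beta(n+1)$ and $\Lambda=\Lambda(n+1)$, so that $s(n-1)\ge\Lambda$. The round is short, so $\tau_{rK}\in(n-2,n+1)$. The slope bound and (14) give
$$
\Lambda-2\beta\le s(\tau_{rK})\le\Lambda+5\beta.
$$
By (11), $|z_t-m_{rK}|_\infty\le3\alpha<3\beta$. With (13), this gives $|z_{t,j}-\Lambda|<10\beta$ for all $j$. Now apply (10). ∎

**Lemma A.6 (Descent in one round).** For every short round $r<R$ and every $k'\le K$,
$$
\sum_{k<k'}\eta_r\langle g_{rK+k},v_{rK+k}\rangle\le u_r^2+W.
$$

*Proof.* Call a step *early* if $a_{k+1}h\le|m_{t+1}|_\infty$. At an early step, $a_{k+1}\le2/h\le1/2$. By (5) and Lemma A.5(a),
$$
(k+1)\alpha\le2a_{k+1}\le\frac{100\alpha}{\eta_rh}.
$$
So the early steps of the round have total length at most $100/h$. By (11), they contribute at most $400/h$.

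At any other step, all local terms $S(m_{t+1,j},a_{k+1}h_\iota)$ equal $-q$. Each bracket in (8) is then at most $1-\lambda_r-\lambda_rq\le\kappa$. If in addition $\eta_rh_1\ge50$, Lemma A.5(a) gives $|z_t|_\infty<\alpha h_1$. The bracket for $\iota=1$ then equals $-q$, so $v_{t,j}\le p_0\kappa-p_1q=0$. Thus $v_{t,j}\le\bar v$ for all $j$, where $\bar v=0$ if $\eta_rh_1\ge50$, and $\bar v=\kappa$ otherwise.

If $\delta(\tau_t)=1$, all entries of $g_t$ are nonnegative. If $\delta(\tau_t)<1$, all entries of $v_t$ are equal, by Lemma A.5(b). In both cases,
$$\langle g_t,v_t\rangle\le\bar v\langle g_t,\mathbf 1\rangle\le4\bar v.$$

These steps therefore contribute at most $4\bar vu_r$. When $\bar v=\kappa$, we have $u_r<50Kp_1/h\le100K\kappa/h$. The contribution is then at most $400\kappa^2K/h$, and it is also at most $u_r^2+4\kappa^2$. ∎

**Proof of Theorem 5.4.** Assign the gradient $\gamma_t$ and a value $F_t$ to both points $P_t^\pm$, for $t<RK$. In long rounds, let $F_t=2e^{-k\eta_r}$. In short rounds, let
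$$
F_t=-\frac{\tau_t}R+\sum_{t_0\le t'<t}\langle g_{t'},y_{t'+1}-y_{t'}\rangle+\sum_{r_0\le r'<r}u_{r'}^2. \tag{15}
$$
Lemma A.6, $\tau_t\le R$ and $u_r<1$ give $F_t\ge-2-RW$. Also $F_0\le2$ and $|\gamma_t|\le3$.

We verify (7) with $C=20$ for any two points at distance $\xi$.

1. *Both lie in the same long round.* The data come from $2e^{-(\tau-\tau_{rK})}$ on $\tau\ge\tau_{rK}$. The gradient difference is at most $2\xi$, and the remainder is at most $\xi^2$.

2. *They lie in different rounds, and the earlier round is long.* By (9), $\xi\ge1/\sqrt2$. If the later point is in a short round, it has $0\le\tau_t\le\xi$, and (15) gives $|F_t|\le6\tau_t$. Thus the values differ by at most $2+6\xi$. The remainder is at most $2+9\xi\le17\xi^2$, and the gradient difference is at most $6\le9\xi$.

3. *Both lie in short rounds.* By (12), the gradient difference is at most $4\xi$. Every intermediate $g_t$ is within $8\xi$ of either endpoint's in $|\cdot|_1$, and the path of $y$ has $|\cdot|_\infty$-length at most $\xi$. So the middle term of (15) contributes at most $8\xi^2$ to the remainder. The last term contributes at most $2\xi^2$ by (9), and the linear term contributes nothing.

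Lemma A.3 now gives $F$ with $\ell=160$ and $F_0-\inf F\le5+RW$. The resulting instance has smoothness $960$. Choose $X^0$ with $\pi(X^0)=P_0^\pm$. By Lemma A.4, $\|\nabla f(X^r)\|=|\gamma_{rK}|_1$. This equals $2$ in long rounds and exceeds $1$ in short rounds. Rescaling completes the proof. ∎

**Proof of Theorem 5.5.** Put $\theta=\theta((1-2\lambda)_+)$. The right side of (4) equals $L\Delta/(\epsilon^2\theta)$, so Corollary A.2 gives the upper bound.

For the lower bound, let $N$ be the least even integer with $N\ge2\sqrt{\zeta/\epsilon}$, and take $\kappa=\min\{1,(1-2\lambda)_++2/N\}$. Every $\lambda_r\ge\lambda$ satisfies the condition of Theorem 5.4. Moreover $\kappa^2\le2(1-2\lambda)_+^2+2\epsilon/\zeta$, so $\theta(\kappa)\le3\theta$. Since $10^7\epsilon^2\le L\Delta/10$, that theorem supplies a hard instance for every admissible tuning whenever
$$R\le\frac{L\Delta}{6\cdot10^7\,\epsilon^2\theta}.\qquad ∎$$

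### Fixed momentum and approximate polar factors

The next example uses the two objectives of Liu (2026) and the stalling mechanism of Takezawa et al. (2025).

**Proposition A.7 (No mixing schedule removes the bias of fixed momentum).** Let $f_1(x)=\frac12(x-1)^2$ and $f_2(x)=\frac12(x+1)^2$. If $0<x^0<\alpha/2$ and all $u_r\le1/2$, then for every mixing schedule, $\nabla f(x^r)=x^0$ for all $r$.

*Proof.* Suppose that $x^r=x^0$, that $M^r\in[0,x^0]$, and that clients 1 and 2 have so far moved right and left at full speed. Their gradients at step $k$ are $x^0\mp(1-k\eta_r)$. Both polar inputs of client 1 are at most $x^0-\alpha/2<0$, and both inputs of client 2 are positive. So the motion continues. Averaging gives $x^{r+1}=x^0$ and $M^{r+1}=(1-A)M^r+Ax^0\in[0,x^0]$. ∎

**Newton–Schulz iterations.** Theorem 5.4 persists for the cubic Newton–Schulz routine of Liu (2026) at all sufficiently large depths, where the required depth depends on the instance.

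To see this, note that $(g_t)_{t<RK}$ depends on $h$ only through finitely many bits $\delta(n)$. Hence all but finitely many admissible $h$ make every polar input nonsingular. The routine converges to $\mathcal O$ locally uniformly on nonsingular matrices, where $\mathcal O$ is continuous. The finitely many iterates therefore converge to those above, and the strict inequalities $\|\nabla f(X^r)\|_*>\epsilon$ are preserved.
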